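\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\REp}{\mathbb{R}^d_{+}}
\newcommand{\REpp}{\mathbb{R}^d_{++}}
\newcommand{\OBJ}{\mathcal{O}}
\newcommand{\WPP}{\succsim}
\newcommand{\PP}{\succ}
\newcommand{\EFF}{\mathrm{EFF}}
\newcommand{\WST}{\mathrm{WST}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CR}{\textup{MO-CR}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\mainmatter
\title{Efficiency in Games with Many Objectives:\\ Output-sensitive Computation of the Coordination Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Efficiency in Games with Many Objectives}
\institute{}
\maketitle

\begin{abstract}
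Ismaili computes the multi-objective coordination ratio of a normal form of length $L$ in time $O(L^{4d-2})$, for a fixed number $d$ of objectives. I show that for almost every game, the $K$ vectors of this ratio can be listed with delay $O(d^3L^2)$ for arbitrary $d$, and with quasi-linear delay for fixed $d$. For every game, time $O(d^2K^2L^{\max\{2,\tau\}})$ suffices, where $\tau$ counts tied equilibria. Under the Orthogonal Vectors hypothesis, this exponent of $L$ is optimal among algorithms that are polynomial in $d$ and $K$.
\end{abstract}

\section{Introduction}

In a multi-objective (MO) game \cite{blackwell,shapley}, payoffs are vectors. There are typically several worst equilibria and several social optima, so one number cannot express what selfish behaviour costs. Ismaili \cite{ismaili15} measures this cost by a set of vectors, the \emph{multi-objective coordination ratio} (MO-CR). His main theorem computes it in time $O(L^{4d-2})$ for a normal form of length $L$ with $d$ objectives, where $d$ is a constant. The later paper \cite{ismaili18} keeps the same algorithm. Each objective added to a model therefore multiplies the bound by $L^4$, however small the MO-CR turns out to be.

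Here, $d$ is part of the input. The number $K$ of vectors in the MO-CR can then be exponential in $d$, so the running time has to depend on $K$. I show that, once $K$ is accounted for, the exponent of $L$ is governed by exact \emph{ties} between equilibria.
\begin{itemize}
\item For \emph{generic} games, which are all games outside a set of measure zero, the MO-CR can be computed in time $O(d^3L^2K)$, with polynomial delay and polynomial space. For fixed $d$, the time is $O(KL\log^dL)$ (Theorem \ref{th:generic}).
\item For every game, it can be computed in time $O(d^2K^2L^{\max\{2,\tau\}})$, where the \emph{degeneracy} $\tau$ counts the equilibria that bind one ratio on one objective (Theorem \ref{th:all}).
\item Under the Orthogonal Vectors hypothesis, no algorithm polynomial in $d$ and $K$ has a smaller exponent of $L$, either for generic games or for any fixed bound on $\tau$. For unrestricted games, no algorithm is polynomial in $L$ and $K$ unless P${}={}$NP (Theorem \ref{th:hard}).
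\end{itemize}

Earlier work is discussed next to the results that it concerns. Section \ref{sec:ties} defines genericity and degeneracy, and Section \ref{sec:comp} gives the algorithms and their limits. The proofs are in Appendices \ref{app:proofs} and \ref{app:hard}. The notation, recalled now, follows \cite{ismaili15}.

\begin{definition}[MO game]
An MO game has agents $N=\{1,\ldots,n\}$, objectives $\OBJ=\{1,\ldots,d\}$ and, for each agent $i$, a set $A^i$ of $\alpha$ actions and a payoff function $v^i:A\rightarrow\REp$, where $A=A^1\times\cdots\times A^n$. Its normal form has length $L=n\alpha^nd$.
\end{definition}

Write $y\WPP x$ (``$y$ is above $x$'') if $y_k\geq x_k$ for all $k$, and $y\PP x$ if moreover $y\neq x$. The maximal and the minimal elements of a set $Y$ form $\EFF[Y]$ and $\WST[Y]$. An \emph{antichain} is a set of pairwise incomparable vectors. The quotient $y/z$ and the minimum $x\wedge y$ are taken coordinatewise. Let $\CC(x)=\{x'\in\REp\mid x\WPP x'\}$ and $\CC(X)=\bigcup_{x\in X}\CC(x)$.

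\begin{definition}[Pareto-Nash equilibrium \cite{shapley}]
A profile $a\in A$ belongs to $\PN$ if no agent $i$ has an action $b^i$ with $v^i(b^i,a^{-i})\PP v^i(a)$.
\end{definition}

The welfare of $a$ is $u(a)=\sum_iv^i(a)$. Let $\CE=u(\PN)$, $\CF=\EFF[u(A)]$, $q=|\WST[\CE]|$ and $m=|\CF|$. Note that $qd\leq L$ and $md\leq L$. Throughout, $d\geq2$, and I assume $\PN\neq\emptyset$ and $\CF\subseteq\REpp$, so that the MO-CR is defined.

Upper bounds count arithmetic operations and comparisons. Every coordinate that the algorithms produce is a quotient of two welfare values. Hence, for $b$-bit integer payoffs, the bit complexity is larger only by a factor $(b\log L)^{O(1)}$. A set is \emph{listed with delay} $T$ if each element is output exactly once, and at most $T$ operations occur before the first output, between two outputs, and after the last one.

\section{Ties in the Multi-objective Coordination Ratio}\label{sec:ties}

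\begin{definition}[MO-CR \cite{ismaili15}]
The set of guaranteed ratios and the MO-CR are:
$$R[\CE,\CF]=\bigcap_{y\in\WST[\CE]}\ \bigcup_{z\in\CF}\CC(y/z),\qquad \CR=\EFF\big[R[\CE,\CF]\big].$$
I write $K=|\CR|$.
\end{definition}

Intersecting over all $y\in\CE$ gives the same set. A vector of the MO-CR cannot be raised on any objective, because some equilibrium prevents it. The degeneracy records how many equilibria do so at once.

\begin{definition}[Degeneracy]\label{def:tau}
An outcome $y\in\WST[\CE]$ \emph{binds} $\rho\in R[\CE,\CF]$ on objective $k$ if every $z\in\CF$ with $y/z\WPP\rho$ has $y_k/z_k=\rho_k$. It binds \emph{non-trivially} if, in addition, one of these $z$ differs from $y$. The degeneracy $\tau$ is the least positive integer such that, for all $\rho\in\CR$ and $k\in\OBJ$, at most $\tau$ outcomes bind $\rho$ on $k$ non-trivially.
\end{definition}

\begin{definition}[Generic game]\label{def:generic}
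A game is generic if $y_k/z_k\neq y'_k/z'_k$ for all $k\in\OBJ$, all distinct $y,y'\in\WST[\CE]$, all $z\in\CF\setminus\{y\}$ and all $z'\in\CF\setminus\{y'\}$.
\end{definition}

One always has $\tau\leq q$, and generic games have $\tau=1$. Both definitions set the case $z=y$ aside. Indeed, when two worst equilibrium outcomes are efficient, they share the ratio $y/y=y'/y'=\one$, and this tie can survive every small change of the payoffs. (Take one agent with two incomparable actions.) All other ties are accidental, even in structured classes of games.

\begin{proposition}[Almost all games are generic]\label{prop:generic}
Fix a map $\mu:N\times A\rightarrow\{1,\ldots,r\}$, and let $v^i(a)=\theta^{\mu(i,a)}$ with $\theta^1,\ldots,\theta^r\in\REpp$. The game is generic for Lebesgue-almost every $\theta$. If the entries of $\theta$ are independent, each uniform on some set of $S$ positive numbers, the game is generic with probability at least $1-2d|A|^4/S$.
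\end{proposition}

An injective $\mu$ gives unrestricted normal forms. Other maps give symmetric games, identical-interest games, or the graphical games on a given graph.

\begin{example}\label{ex:toy}
Let $\WST[\CE]=\{(4,6),(5,5)\}$ and $\CF=\{(10,20),(20,10)\}$. In percent, the first equilibrium has ratios $(40,30)$ and $(20,60)$, and the second has ratios $(50,25)$ and $(25,50)$. Such a game is generic, and $\CR=\{(40,25),(25,30),(20,50)\}$. The vector $(40,25)$ is bound by the first equilibrium on objective 1, and by the second on objective 2.
\end{example}

\section{Output-sensitive Computation of the MO-CR}\label{sec:comp}

I keep the two phases of \cite{ismaili15}. Phase 1 finds $\WST[\CE]$ and $\CF$ in time $O(L^2)$. Phase 2, which derives the MO-CR from them, is the costly one. In \cite{ismaili15} it expands the intersection one equilibrium at a time, in $O((qm)^{2d-1}d)$ operations.

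For fixed $d$, one could instead apply the general-purpose scheme of MO optimization, which solves $O(K^{\lfloor d/2\rfloor})$ subproblems \cite{klamroth}. It was recently used for Pareto sums \cite{gokaj}. Also, after taking logarithms, $R[\CE,\CF]$ is the set of translations that move a point set into a union of orthants, a setting studied for Hausdorff distances \cite{angrick,chan}. In all these works, the exponents grow linearly with $d$. The method below moves directly from one vector of the MO-CR to another.

\subsection{A Tree on the Efficient Vectors}

A \emph{system} is a finite non-empty family of finite non-empty sets $P_j\subseteq\REp$, called \emph{layers}. Their elements are the \emph{generators}. Its region is $R=\bigcap_j\CC(P_j)$, and I write $M=\EFF[R]$. The \emph{full system} of a game has the layer $y/\CF=\{y/z\mid z\in\CF\}$ for each $y\in\WST[\CE]$; for this system, $M=\CR$.

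For $x\in R$, the layers that bind $x$ on objective $k$ form the set:
$$B_k(x)=\{j\mid \text{every $p\in P_j$ with $p\WPP x$ has $p_k=x_k$}\}.$$
Let $\lift(x)$ be the lexicographically largest vector of $R$ above $x$. It belongs to $M$. Let $\eta>0$ be smaller than every non-zero difference between two coordinates of generators. This number stays symbolic: for such a coordinate $c$, the test $p_k\geq c+\eta$ is just $p_k>c$.

To raise $\pi\in M$ on objective $k$, each layer that binds it there must switch to another generator. The next definition tries all such switches and resets the objectives after $k$.

\begin{definition}[Seed]\label{def:seed}
Let $\pi\in M$ and $k\in\OBJ$. A \emph{choice} for $(\pi,k)$ selects, for each $j\in B_k(\pi)$, a generator $p^j\in P_j$ with $p^j_k>\pi_k$. It yields the \emph{$k$-seed}
$$s=(\pi_1,\ldots,\pi_{k-1},\pi_k+\eta,0,\ldots,0)\ \wedge\bigwedge_{j\in B_k(\pi)}p^j.$$
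The seed is \emph{valid} if (a) $B_i(s)\neq\emptyset$ for all $i<k$, and (b) $\lift(s\wedge\pi)=\pi$.
\end{definition}

Every seed has $s_k=\pi_k+\eta$ and lies in $R$. Indeed, $p^j\WPP s$ for $j\in B_k(\pi)$, and every other layer has a generator $p\WPP\pi$ with $p_k>\pi_k$.

\begin{lemma}[Tree]\label{lem:tree}
In every system, the map $(\pi,k,s)\mapsto\lift(s)$ is a bijection from the triples in which $s$ is a valid $k$-seed of $\pi\in M$ onto $M\setminus\{\lift(\zero)\}$. Making $\pi$ the parent of $\lift(s)$ defines a tree on $M$, with root $\lift(\zero)$ and depth at most $d\sum_j|P_j|$.
\end{lemma}

\begin{algorithm}[t]
\KwIn{a system}
\KwOut{its set $M$, by the call \textsc{Visit}$(\lift(\zero),0)$}
\textbf{procedure} \textsc{Visit}$(\pi,\mathit{depth})$\\
\quad \textbf{if} $\mathit{depth}$ is even \textbf{then} output $\pi$\\
\quad compute the set of pairs $(k,s)$ such that $s$ is a valid $k$-seed of $\pi$\\
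\quad \textbf{for} each such pair \textbf{do} \textsc{Visit}$(\lift(s),\mathit{depth}+1)$\\
\quad \textbf{if} $\mathit{depth}$ is odd \textbf{then} output $\pi$
\caption{Listing the efficient vectors of a system}\label{alg:tree}
\end{algorithm}

Algorithm \ref{alg:tree} traverses this tree. In Example \ref{ex:toy}, the root is $(40,25)$. Its seed $(25,25+\eta)$ lifts to $(25,30)$, whose seed $(20,30+\eta)$ lifts to $(20,50)$.

The framework is classical. It combines reverse search \cite{avis} with lexicographic completion \cite{johnson,lawler}, and it borrows from Makino and Uno \cite{makino} the index used in the proof and the output by parity of depth. The closest earlier result that I know is by Eiter, Gottlob and Makino \cite{eiter}, who dualize with polynomial delay the monotone CNFs in which each variable occurs boundedly often. In the present terms, a clause is a layer of 0/1 vectors with one zero each. Lemma \ref{lem:tree} treats arbitrary layers of real vectors, and it branches only on the layers that bind.

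\subsection{Computation for Generic Games}

The full system of a generic game can still have exponentially many choices at one vector, because many layers may contain $\one$. I avoid this tie with $d+1$ smaller systems.
\begin{itemize}
\item System $0$ has the layer $\{\one\}$, and the layer $y/\CF$ for each $y\in\WST[\CE]\setminus\CF$.
\item System $\ell\in\OBJ$ has the layer $\{y/z\mid z\in\CF,\ z_\ell<y_\ell\}$ for each $y\in\WST[\CE]$.
\end{itemize}
Let $M^\ell$ be the efficient set of system $\ell$. If a layer is empty, the system is discarded and $M^\ell=\emptyset$.

\begin{lemma}[Splitting]\label{lem:split}
In every game:
\begin{enumerate}
\item For $\ell\in\OBJ$, $M^\ell=\{\rho\in\CR\mid\rho_\ell>1\}$.
\item $M^0\cap\CR=\CR\cap\CC(\one)$, and $|M^0\setminus\CR|\leq|\CR\setminus\CC(\one)|$.
\item In each of these systems, a choice involves at most $\tau$ layers. Hence each pair $(\pi,k)$ has at most $m^\tau$ choices.
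\end{enumerate}
\end{lemma}

Running Algorithm \ref{alg:tree} on these systems and interleaving the outputs gives the main result.

\begin{theorem}[Generic games]\label{th:generic}
Given a generic MO normal form with any number $d$ of objectives, one can list the MO-CR with delay $O(d^3L^2)$ in polynomial space, hence compute it in time $O(d^3L^2K)$. For each fixed $d$, the delay lowers to $O(L\log^dL)$.
\end{theorem}

\begin{remark}\label{rk:size}
The dependence on $K$ is unavoidable. For each $t$, some generic game has $d=2t+2$, $L=O(t^2)$ and $K\geq2^t$ (Appendix \ref{app:gadget}).
\end{remark}

\subsection{Computation for All Games}

The same algorithm is correct when there are ties, which affect only its cost. A variant stores the vectors already found and skips the validity test; it has a smaller exponent of $L$. Neither algorithm needs to know $\tau$.

\begin{theorem}[All games]\label{th:all}
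Given an MO normal form of degeneracy $\tau$, one can list the MO-CR with delay and space $O(dL^{\tau+2})$. One can also compute it in total time
$$O\big(d^2K^2L^{\max\{2,\tau\}}\big).$$
The hidden constants depend neither on $d$ nor on $\tau$.
\end{theorem}

\begin{remark}\label{rk:worst}
When $d$ is fixed and $\tau$ is large, one can break the ties symbolically. Algorithm \ref{alg:tree} then takes time $O(L^{2d-1}\log^dL)$ on every game (Appendix \ref{app:break}), which is still below the bound of \cite{ismaili15}. I do not claim that this worst-case exponent is the best possible.
\end{remark}

\subsection{Limits of Output-sensitive Computation}

In the problem $t$-OV (Orthogonal Vectors), one is given sets $V_1,\ldots,V_t\subseteq\{0,1\}^D$, the largest of size $\nu$. The question is whether some $(a^1,\ldots,a^t)\in V_1\times\cdots\times V_t$ has $a^1\wedge\cdots\wedge a^t=\zero$. The \emph{Orthogonal Vectors hypothesis} states that for no $t\geq2$ and $\varepsilon>0$ can $t$-OV be solved in time $\nu^{t-\varepsilon}D^{O(1)}$.

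By the reduction of Williams \cite{williams}, this hypothesis holds unless, for some $\delta>0$, satisfiability of CNF formulas $\varphi$ with $w$ variables and clauses of unbounded width can be decided in time $2^{(1-\delta)w}|\varphi|^{O(1)}$. That question remains open after the algorithms for bounded width announced in 2026 \cite{mit}. The Exponential Time Hypothesis is not used here.

\begin{theorem}[Lower bounds]\label{th:hard}
Consider algorithms that compute the MO-CR of two-agent games with $b$-bit integer payoffs. Count bit operations, and allow an extra factor $(b\log L)^{O(1)}$ in their running times. Let $0<\varepsilon<1$.
\begin{enumerate}
\item For fixed $t\geq2$, time $L^{t-\varepsilon}(dK)^{O(1)}$ on games with $\tau\leq t$ would solve $t$-OV in time $\nu^{t-\varepsilon}D^{O(1)}$.
\item Time $L^{2-\varepsilon}(dK)^{O(1)}$ on generic games would solve $2$-OV in time $\nu^{2-\varepsilon}D^{O(1)}$.
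\item Time $(LK)^{O(1)}$ on all games would imply $\mathrm{P}=\mathrm{NP}$.
\item Time $f(d)(LK)^{O(1)}$ on all games, with $f$ computable, would imply $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

Items 1 and 2 match the exponent $\max\{2,\tau\}$ of Theorem \ref{th:all}. Item 4 shows that, unless $\mathrm{FPT}=\mathrm{W}[1]$, the fixed-$d$ bound of Theorem \ref{th:generic} cannot be achieved by one algorithm on all games. Items 1, 3 and 4 hide the solutions of a hard problem behind a short list of known outputs. Gurvich and Khachiyan \cite{gurvich} used this idea for monotone formulas of depth three. The additional step here is to realize arbitrary layers by rescalings of a single set $\CF$.

\section{Prospects}

Theorem \ref{th:hard} concerns total time, and it leaves a gap between $L^{\tau}$ and $L^{\tau+2}$ for the delay on degenerate games. For generic games with fixed $d$, I do not know whether the time per vector can be made sublinear in $L$. Finally, Phase 2 only reads $\WST[\CE]$ and $\CF$, so it applies to compact games whenever these sets, or approximations of them, can be listed. An algorithm that works directly on compact representations would be of interest.

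\begin{thebibliography}{99}

\bibitem{angrick}
Angrick, S., Buchin, K., Gokaj, G., K\"unnemann, M.: Computing $L_\infty$ Hausdorff distances under translations: the interplay of dimensionality, symmetry and discreteness. arXiv:2603.08890 (2026)

\bibitem{avis}
Avis, D., Fukuda, K.: Reverse search for enumeration. Discrete Applied Mathematics 65, 21--46 (1996)

\bibitem{blackwell}
Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics 6(1), 1--8 (1956)

\bibitem{chan}
Chan, T.M.: Minimum $L_\infty$ Hausdorff distance of point sets under translation: generalizing Klee's measure problem. arXiv:2303.09122 (2023)

\bibitem{downey}
Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: on completeness for W[1]. Theoretical Computer Science 141, 109--131 (1995)

\bibitem{durand}
Durand, A., Strozecki, Y.: Enumeration complexity of logical query problems with second-order variables. In: CSL 2011, pp. 189--202 (2011)

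\bibitem{eiter}
Eiter, T., Gottlob, G., Makino, K.: New results on monotone dualization and generating hypergraph transversals. SIAM Journal on Computing 32(2), 514--537 (2003)

\bibitem{gokaj}
Gokaj, G., Marianczuk, L., Truschel, C.: Output-sensitive algorithms for Pareto sum. arXiv:2612.04317 (2026)

\bibitem{gurvich}
Gurvich, V., Khachiyan, L.: On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. Discrete Applied Mathematics 96--97, 363--373 (1999)

\bibitem{ismaili15}
Ismaili, A.: Efficiency in multi-objective games. arXiv:1506.04251 (2015)

\bibitem{ismaili18}
Ismaili, A.: On existence, mixtures, computation and efficiency in multi-objective games. arXiv:1809.04979 (2018)

\bibitem{johnson}
Johnson, D.S., Yannakakis, M., Papadimitriou, C.H.: On generating all maximal independent sets. Information Processing Letters 27(3), 119--123 (1988)

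\bibitem{klamroth}
Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. European Journal of Operational Research 245(3), 767--778 (2015)

\bibitem{kung}
Kung, H.T., Luccio, F., Preparata, F.P.: On finding the maxima of a set of vectors. Journal of the ACM 22(4), 469--476 (1975)

\bibitem{lawler}
Lawler, E.L., Lenstra, J.K., Rinnooy Kan, A.H.G.: Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. SIAM Journal on Computing 9(3), 558--565 (1980)

\bibitem{makino}
Makino, K., Uno, T.: New algorithms for enumerating all maximal cliques. In: SWAT 2004, pp. 260--272 (2004)

\bibitem{mit}
MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)

\bibitem{schwartz}
Schwartz, J.T.: Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM 27(4), 701--717 (1980)

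\bibitem{shapley}
Shapley, L.S.: Equilibrium points in games with vector payoffs. Naval Research Logistics Quarterly 6(1), 57--61 (1959)

\bibitem{willard}
Willard, D.E., Lueker, G.S.: Adding range restriction capability to dynamic data structures. Journal of the ACM 32(3), 597--617 (1985)

\bibitem{williams}
Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348, 357--365 (2005)

\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}\label{app:proofs}

\subsection{Genericity: Proof of Proposition \ref{prop:generic}}

For each profile $a$ there is a linear form $f_a$, whose coefficients sum to $n$, such that $u_k(a)=f_a(\theta^1_k,\ldots,\theta^r_k)$ for all $k$. If the game is not generic, there are an objective $k$ and profiles $a,a',e,e'$ with $u(a)\neq u(a')$ and $u(a)\neq u(e)$, such that the polynomial
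$$f_af_{e'}-f_{a'}f_e$$
vanishes at $(\theta^1_k,\ldots,\theta^r_k)$. The form $f_a$ differs from $f_{a'}$ and $f_e$. Since the coefficient sums are equal, it is proportional to neither. Being irreducible, it does not divide $f_{a'}f_e$, so the polynomial is non-zero.

The non-generic games thus lie in at most $d|A|^4$ zero sets of non-zero quadratic polynomials. Each of them has measure zero, and has probability at most $2/S$ by the Schwartz--Zippel lemma \cite{schwartz}. \qed

\subsection{The Tree: Proof of Lemma \ref{lem:tree}}

Fix a system. Write $x_{<k}=(x_1,\ldots,x_{k-1})$ and $x^{[k]}=(x_1,\ldots,x_k,0,\ldots,0)$. For $x\in R$, the largest value to which $x_k$ can be raised within $R$ is:
\begin{equation}\label{eq:raise}
\min_j\ \max\{p_k\mid p\in P_j,\ p\WPP x\}.
\end{equation}
This value equals $x_k$ exactly when $B_k(x)\neq\emptyset$. Since $R$ is downward closed, $x\in M$ if and only if $B_k(x)\neq\emptyset$ for all $k$. In particular, the $k$th coordinate of a vector of $M$ is the $k$th coordinate of a generator, and $M$ is finite. For the same reason, $\lift(x)$ is obtained by applying (\ref{eq:raise}) for $k=1,\ldots,d$ in turn.

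Two facts follow directly from the definitions. For $x,x'\in R$:
\begin{gather}
x'\WPP x\ \text{ and }\ j\in B_k(x)\quad\Longrightarrow\quad x'_k=x_k\ \text{ and }\ j\in B_k(x'),\label{eq:inherit}\\
\lift(x)\WPP x'\WPP x\quad\Longrightarrow\quad\lift(x')=\lift(x).\label{eq:sandwich}
\end{gather}
Define the \emph{index} $\kappa(\rho)$ of $\rho\in M$ as the least $k\geq0$ with $\lift(\rho^{[k]})=\rho$. Only $\lift(\zero)$ has index $0$. By (\ref{eq:sandwich}), $\lift(\rho^{[k]})=\rho$ for all $k\geq\kappa(\rho)$. Also by (\ref{eq:sandwich}):
\begin{equation}\label{eq:index}
x\in R\ \text{ and }\ x=x^{[k]}\quad\Longrightarrow\quad\kappa(\lift(x))\leq k.
\end{equation}

\begin{lemma}\label{lem:unique}
Let $k\in\OBJ$, and let $s\in R$ satisfy $s=s^{[k]}$ and $B_i(s)\neq\emptyset$ for all $i<k$. Then $\lift(s)$ is the only $\sigma\in M$ with $\sigma\WPP s$ and $\kappa(\sigma)\leq k$.
\end{lemma}
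\begin{proof}
By (\ref{eq:index}), $\rho=\lift(s)$ has both properties. Suppose that $\sigma$ has them too. By (\ref{eq:inherit}), $\sigma_{<k}=s_{<k}=\rho_{<k}$. Since $\rho\geq_\lex\sigma$, we get $\rho_k\geq\sigma_k$, so $\rho\WPP\sigma^{[k]}$. Hence $\sigma=\lift(\sigma^{[k]})\geq_\lex\rho$, and $\sigma=\rho$. \qed
\end{proof}

\noindent\textbf{Surjectivity.} Let $\rho\in M\setminus\{\lift(\zero)\}$ and $k=\kappa(\rho)\geq1$. Define:
$$T=\{\sigma\in M\mid\sigma_{<k}\PP\rho_{<k}\}.$$
Every $\sigma\in M$ with $\sigma\WPP\rho^{[k-1]}$ and $\sigma>_\lex\rho$ satisfies $\sigma_k<\rho_k$. Otherwise it would be above $\rho^{[k]}$, contradicting $\lift(\rho^{[k]})=\rho$. This observation applies to all elements of $T$. By minimality of $k$, it also applies to $\lift(\rho^{[k-1]})$. That vector is lexicographically larger than $\rho$ but smaller on objective $k$, so it differs from $\rho$ before $k$ and belongs to $T$. Therefore $T\neq\emptyset$ and
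$$c=\max_{\sigma\in T}\sigma_k<\rho_k.$$
Moreover:
\begin{equation}\label{eq:none}
\text{no $x\in R$ has both $x_{<k}\PP\rho_{<k}$ and $x_k>c$,}
\end{equation}
because $\lift(x)$ would belong to $T$. Now put:
\begin{equation}\label{eq:parent}
s=(\rho_{<k},c+\eta,0,\ldots,0),\qquad\pi=\lift(\rho_{<k},c,0,\ldots,0).
\end{equation}
Both $c$ and $\rho_k$ are coordinates of generators, so $\rho\WPP s$ and $s\in R$. By (\ref{eq:none}), no coordinate $i<k$ of $s$ can be raised. This is condition (a), and Lemma \ref{lem:unique} then gives $\lift(s)=\rho$.

Take $\sigma\in T$ with $\sigma_k=c$. It is above $(\rho_{<k},c,0,\ldots,0)$, so $\pi\geq_\lex\sigma$, and therefore $\pi_{<k}\neq\rho_{<k}$. Thus $\pi\in T$, which forces $\pi_k=c$. It follows that $s\wedge\pi=(\rho_{<k},c,0,\ldots,0)$, and condition (b) holds.

It remains to show that $s$ is a $k$-seed of $\pi$. For each $j\in B_k(\pi)$, pick $p^j\in P_j$ above $\rho$. As $p^j_k\geq\rho_k>\pi_k$, this is a choice. Its seed $s'$ lies in $R$, agrees with $s$ from coordinate $k$ on, and has $s'_{<k}\WPP\rho_{<k}$. By (\ref{eq:none}), $s'=s$.

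\medskip\noindent\textbf{Injectivity.} Let $s$ be a valid $k$-seed of $\pi$, and let $\rho=\lift(s)$. By (a) and (\ref{eq:inherit}), $\rho_{<k}=s_{<k}$. Hence $\pi_{<k}\WPP\rho_{<k}$, while $\rho_k>\pi_k$. Since $\rho\WPP s\wedge\pi$ and $\rho\neq\pi$, condition (b) gives $\pi>_\lex\rho$. Consequently $\pi_{<k}\PP\rho_{<k}$.

For each $i<k$, the vector $\pi$ is above $\rho^{[i]}$ and lexicographically larger than $\rho$, so $\kappa(\rho)\geq k$. With (\ref{eq:index}), $\kappa(\rho)=k$. In particular $\rho\neq\lift(\zero)$, and $\rho$ determines $k$.

Define $T$ and $c$ from $\rho$ as before; then $\pi\in T$. If some $\sigma\in T$ had $\sigma_k>\pi_k$, it would be above $s$. Then (a) and (\ref{eq:inherit}) would give $\sigma_{<k}=\rho_{<k}$, a contradiction. So $\pi_k=c$. Together with (b), this shows that $s$ and $\pi$ are the vectors in (\ref{eq:parent}).

\medskip\noindent\textbf{Depth.} A parent is lexicographically larger than its child, so the parent relation is a tree rooted at $\lift(\zero)$. Let $\pi$ be the parent of $\rho$, and $k=\kappa(\rho)$. Then $\kappa(\pi)\leq k$ by (\ref{eq:parent}) and (\ref{eq:index}), and $\pi_k<\rho_k$. Hence the pair $(\kappa(\rho),\rho_{\kappa(\rho)})$ increases strictly, in lexicographic order, along any downward path of non-root vertices. This pair takes at most $d\sum_j|P_j|$ values. \qed

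\subsection{Splitting: Proof of Lemma \ref{lem:split}}

Let $R^\ell$ be the region of system $\ell$.

(1) Let $\ell\in\OBJ$. A ratio $y/z$ above a vector $x$ with $x_\ell>1$ has $z_\ell<y_\ell$. Hence $R^\ell$ and $R[\CE,\CF]$ agree on the upward closed set $\{x\mid x_\ell>1\}$, and they have the same maximal elements there. Every vector of $M^\ell$ lies in that set, since its $\ell$th coordinate is that of a generator. If a layer is empty, both sides of the claimed equality are empty.

(2) The layers omitted from system $0$ contain $\one$, so $R^0=R[\CE,\CF]\cap\CC(\one)$. This gives the equality. Each $x\in M^0\setminus\CR$ has some $\rho\in\CR$ with $\rho\PP x$. The vector $\rho\wedge\one$ lies in $R^0$ and is above $x$, so it equals $x$. Thus $\rho\notin\CC(\one)$, and distinct vectors $x$ receive distinct vectors $\rho$.

(3) Let $\pi\in M^\ell$ with $\ell\in\OBJ$, so that $\pi\in\CR$. The generators above $\pi$ are the same as in the full system, and none is of the form $y/y$. So each layer of $B_k(\pi)$ comes from an outcome that binds $\pi$ non-trivially, and $|B_k(\pi)|\leq\tau$.

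Let $\pi\in M^0$. If the layer $\{\one\}$ belongs to $B_k(\pi)$, then $\pi_k=1$ and no choice exists. Otherwise, take $\rho\in\CR$ above $\pi$. By (\ref{eq:inherit}) in the full system, every layer $y/\CF$ of $B_k(\pi)$ binds $\rho$ on $k$. It does so non-trivially, because $y\notin\CF$. Again $|B_k(\pi)|\leq\tau$. \qed

\subsection{Delay: Proof of Theorem \ref{th:generic} and of the First Part of Theorem \ref{th:all}}

A \emph{query} specifies a layer, an objective $k$, and a strict or weak lower bound on each coordinate. It returns the largest $p_k$ among the generators of the layer that meet the bounds, or reports that there are none. A layer \emph{touches} $\pi\in M$ if none of its generators exceeds $\pi$ strictly on every objective.

\begin{lemma}\label{lem:delay}
Consider a system with at most $q+1$ layers of at most $m$ generators each, in which a query takes time $O(Q)$, with $Q\geq d+\log m$. Suppose that each $(\pi,k)$ has at most $\beta$ choices, where $\beta\geq1$, and that at most $\gamma$ layers touch each $\pi\in M$. Then Algorithm \ref{alg:tree} lists $M$ with delay $O(dqQ+d^2\beta\gamma Q)$ and working space $O(d^3qm\beta)$.
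\end{lemma}
\begin{proof}
Correctness follows from Lemma \ref{lem:tree}. By (\ref{eq:raise}), a lift takes $O(dq)$ queries. So does the computation of all the sets $B_k(\pi)$ and of the layers that touch $\pi$.

A layer that does not touch $\pi$ has a generator exceeding $\pi+\eta\one$ on every objective. It therefore binds no vector below $\pi+\eta\one$. Hence $|B_k(\pi)|\leq\gamma$, and for any $x\in R$ below $\pi+\eta\one$, the test $B_i(x)\neq\emptyset$ takes at most $\gamma$ queries.

Condition (a) consists of fewer than $d$ such tests. For (b), put $x=s\wedge\pi$. Following the lift coordinate by coordinate shows that $\lift(x)=\pi$ if and only if
$$B_i(\pi_1,\ldots,\pi_i,x_{i+1},\ldots,x_d)\neq\emptyset\quad\text{for all }i\in\OBJ,$$
which is $d$ more such tests. Forming a seed costs $O(d\gamma)$. For each $k$, repeated seeds are removed by sorting. There are at most $m^\gamma$ choices, so this costs $O(d\gamma\log m)$ per seed. As $\pi$ has at most $d\beta$ choices in all, entering a vertex of the tree costs $O(dqQ+d^2\beta\gamma Q)$.

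View the traversal as a sequence of entries and exits. The events without output are the entries at odd depth and the exits at even depth. After either kind, the next event, if any, is an entry at even depth or an exit at odd depth, and it produces an output. This proves the delay. The stack has depth $O(dqm)$, and each level stores $O(d\beta)$ vectors. \qed
\end{proof}

\noindent\textbf{Interleaving.} I adapt the method of Durand and Strozecki for unions \cite{durand}. Suppose that $G$ and $H$ are listed without repetition, and that a test marks each element of $G$ as kept or dropped. Suppose also that no kept element is in $H$, and that at most $|H|$ elements are dropped. Run through $G$, output each kept element, and output the next element of $H$ in place of each dropped one. Then output the rest of $H$. This lists the kept elements together with $H$. The delay is at most the sum of the two delays and the cost of one test.

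For $\ell\in\OBJ$, let $H^\ell=M^\ell\cup\cdots\cup M^d$. For $\ell=d-1,\ldots,1$, list $H^\ell$ by taking $G=M^\ell$ and $H=H^{\ell+1}$, and dropping the vectors that exceed $1$ on some objective after $\ell$. By Lemma \ref{lem:split}(1), the dropped vectors are exactly those of $G\cap H$.

Finally, take $G=M^0$ and $H=H^1=\CR\setminus\CC(\one)$, and drop the vectors outside the MO-CR. This test takes $O(dq)$ queries in the full system. By Lemma \ref{lem:split}(2), the method applies and lists exactly the MO-CR.

By Lemma \ref{lem:split}(3), one can take $\beta=m^\tau$ in all $d+1$ systems. The overall delay is:
\begin{equation}\label{eq:delay}
O\big(d^2qQ+d^3m^\tau\gamma Q\big).
\end{equation}
The working space is $O(d^4qm^{\tau+1})=O(dL^{\tau+2})$, using $qd\leq L$, $md\leq L$ and $\tau\geq1$. Detecting the systems with an empty layer takes $dq$ queries, which fits within (\ref{eq:delay}).

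\medskip\noindent\textbf{All games.} Pairwise comparisons perform Phase 1 in time $O(n\alpha^{n+1}d+\alpha^{2n}d)=O(L^2)$. Scanning $\CF$ answers a query, so one can take $Q=md$. With $\gamma=q+1$, the bound (\ref{eq:delay}) is $O(d^4qm^{\tau+1})=O(dL^{\tau+2})$. This is the first part of Theorem \ref{th:all}.

\medskip\noindent\textbf{Generic games.} Here $\tau=1$. A layer that touches $\pi$ has a generator $p\WPP\pi$, and this generator has $p_i=\pi_i$ for some $i$. Outside the layer $\{\one\}$, every generator of systems $0,\ldots,d$ is a ratio $y/z$ with $z\neq y$. By genericity, each objective $i$ accounts for at most one of those layers. So one can take $\gamma=d+1$, and (\ref{eq:delay}) becomes $O(d^3qm+d^5m^2)=O(d^3L^2)$. The space is $O(dL^3)$.

\medskip\noindent\textbf{Generic games with fixed $d$.} I use two standard results for fixed $d$. The maxima of $r$ vectors can be found in time $O(r\log^d(2r))$ \cite{kung}. After a preprocessing of the same cost, range trees return the minimum of a given coordinate over the points in an axis-parallel box in time $O(\log^d(2r))$ \cite{willard}.

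The first result, applied to each set $v^i(A^i,a^{-i})$, to $u(A)$ and to $-\CE$, performs Phase 1 in time $O(L\log^dL)$. For the queries, a lower bound $c>0$ on $y_i/z_i$ is the upper bound $y_i/c$ on $z_i$, and a lower bound $0$ holds for all $z\in\CF$ or for none. The restriction $z_\ell<y_\ell$ is also a box constraint, and $y_k/z_k$ is largest when $z_k$ is smallest. Thus one structure on $\CF$ serves all layers, with $Q=O(\log^dL)$. Then (\ref{eq:delay}) is $O((q+m)\log^dL)=O(L\log^dL)$. \qed

\subsection{Total Time: Proof of the Second Part of Theorem \ref{th:all}}

Treat each of the $d+1$ systems as follows. Keep a list of vectors of $M$ with their indices, starting from $\lift(\zero)$. For each $\pi$ in the list, each $k$ and each $k$-seed $s$ of $\pi$, scan the list for a vector $\sigma$ with $\sigma\WPP s$ and $\kappa(\sigma)\leq k$. If there is none, append $\lift(s)$.

By (\ref{eq:index}), $\lift(s)$ itself has these two properties, so an appended vector is always new. If $s$ is valid, Lemma \ref{lem:unique} shows that the scan can only find $\lift(s)$. Hence every child of a listed vector is eventually listed. By Lemma \ref{lem:tree}, the final list is $M$.

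By Lemma \ref{lem:split}, $|M|\leq K$. Producing a vector, its index and its sets $B_k$ takes $O(d^2q)$ queries, hence time $O(d^3qm)=O(dL^2)$. A vector has at most $dm^\tau$ choices. For each of them, forming the seed and scanning the list takes time $O(d\tau+dK)=O(d\tau K)$. Since $d\geq2$, we have $d\tau m^\tau\leq(dm)^\tau\leq L^\tau$. The cost per vector is therefore $O(dL^2+dKL^\tau)$.

There are at most $(d+1)K$ vectors in all, which gives $O(d^2K^2L^{\max\{2,\tau\}})$. Finally, $M^0\cup\cdots\cup M^d$ contains the MO-CR and lies in $R[\CE,\CF]$. Its efficient vectors are thus the MO-CR, and they are found in time $O(d^3K^2)$, which is within the bound. \qed

\subsection{Tie-breaking: Proof of Remark \ref{rk:worst}}\label{app:break}

Number the layers of the full system $1,\ldots,q$. Add $j\delta\one$ to every generator of layer $j$, where $\delta>0$ is infinitesimal. Coordinates become pairs $(c,j)$ ordered lexicographically, and a query on the new system translates into one query on the old system. No two layers share a coordinate, so Lemma \ref{lem:delay} applies with $\beta=m$ and $\gamma=d$. For fixed $d$, it lists the new efficient set $M'$ with delay $O(L\log^dL)$. As in \cite{ismaili15}, $|M'|\leq(qm)^{d-1}$: each coordinate takes at most $qm$ values, and the first $d-1$ coordinates determine the last.

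For $\sigma\in M'$, erasing the multiples of $\delta$ gives a vector $\bar\sigma\in R[\CE,\CF]$. Conversely, each $\rho\in\CR$ lies in the new region. Its lift $\sigma$ there has $\bar\sigma\WPP\rho$, hence $\bar\sigma=\rho$. It suffices to output $\bar\sigma$ whenever it belongs to the MO-CR and its lift in the new system is $\sigma$. This test takes $O(dq)$ queries, so the total time is $O(L^{2d-1}\log^dL)$. \qed

\section{Proofs of the Lower Bounds}\label{app:hard}

\subsection{Games with a Prescribed MO-CR}\label{app:gadget}

\begin{lemma}\label{lem:game}
Let $Y,Z\subseteq\REpp$ be finite non-empty antichains. There is a two-agent game of length $O((|Y|+|Z|)d)$ with $\CE=u(A)=Y\cup Z$.
\end{lemma}
\begin{proof}
Take a square table of side $\alpha=\lceil\sqrt{|Y|}\rceil+\lceil\sqrt{|Z|}\rceil$. Fill the first $\lceil\sqrt{|Y|}\rceil$ rows with the vectors of $Y$ and the other rows with those of $Z$, using each vector at least once. The column agent receives the entry, and the row agent receives $\zero$. No entry dominates another in the same row, so every profile is an equilibrium. \qed
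\end{proof}

A \emph{covering instance} consists of non-empty antichains $U_1,\ldots,U_t\subseteq\{1,\ldots,h\}^e$ of size at most $\nu$, and of a set $X\subseteq\{1,\ldots,h\}^{te}$. View $U=U_1\times\cdots\times U_t$ as a set of vectors made of $t$ blocks. The instance is \emph{covered} if $U\subseteq\CC(X)$, or equivalently if $\EFF[X\cup U]\subseteq X$. Let $\top=(h,\ldots,h)$.

\begin{lemma}\label{lem:gadget}
From a covering instance one can build a two-agent game with $q=t$, $d=te+2$ and $L=O(t(|X|+\nu)d)$, such that, for $\lambda=h2^{2t+2}$:
$$\lambda\cdot\CR=\{(\top,2,\tfrac12),(\top,\tfrac12,2)\}\ \cup\ \{(x,1,1)\mid x\in\EFF[X\cup U]\}.$$
The payoffs are integers with $O(t+h\log h)$ bits. The construction takes time $\nu\,(deh(|X|+1))^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\hat U_j$ consist of the vectors with an element of $U_j$ in block $j$ and the value $h$ elsewhere. Put $P_j=\EFF[X\cup\hat U_j]$. Since $\hat U_j$ is an antichain, computing $P_j$ only requires the comparisons that involve an element of $X$. By distributivity:
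$$\bigcap_j\CC(P_j)=\CC(X)\cup\bigcap_j\CC(\hat U_j)=\CC(X\cup U).$$
For $1\leq i\leq2t+1$, let $W_i=P_{i/2}$ if $i$ is even and $W_i=\{\top\}$ if $i$ is odd. Define:
\begin{align*}
Y&=\{(\one,2^{2j},2^{-2j})\mid1\leq j\leq t\},\\
Z&=\{\lambda\cdot(\one/p,2^i,2^{-i})\mid1\leq i\leq2t+1,\ p\in W_i\}.
\end{align*}
The last two coordinates make vectors with different $j$, or different $i$, incomparable. Each $W_i$ is an antichain. So $Y$ and $Z$ are antichains. By the choice of $\lambda$, each vector of $Z$ exceeds each vector of $Y$ on every objective. The game of Lemma \ref{lem:game} therefore has $\WST[\CE]=Y$ and $\CF=Z$. Multiplying all payoffs by $h!\,2^{2t+1}$ makes them integers and changes no ratio.

The ratios of the $j$th vector of $Y$ are the vectors $\lambda^{-1}(p,2^{2j-i},2^{i-2j})$ with $p\in W_i$. Given $(x,\xi,\zeta)\in\REp$, consider the interval of integers
$$I=\{\omega\in\mathbb{Z}\mid\xi\leq2^{-\omega}\text{ and }\zeta\leq2^{\omega}\}.$$
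Then $(x,\xi,\zeta)\in\lambda\cdot R[\CE,\CF]$ if and only if, for each $j$, there is $i\in\{1,\ldots,2t+1\}$ with $i-2j\in I$ and $x\in\CC(W_i)$.

Suppose that this holds. The case $j=1$ shows that $I$ has an element $\geq-1$, and the case $j=t$ shows that it has an element $\leq1$. So $I$ meets $\{-1,0,1\}$. If $I$ contains $-1$ or $1$, the vector is below $(\top,2,\frac12)$ or $(\top,\frac12,2)$. Otherwise $I=\{0\}$, so $x\in\bigcap_j\CC(P_j)$ and $\xi,\zeta\leq1$.

Conversely, the vectors in the statement belong to $\lambda\cdot R[\CE,\CF]$: take $i=2j-1$, $i=2j+1$ and $i=2j$ respectively. They are pairwise incomparable, so they form its efficient set. \qed
\end{proof}

\noindent\textbf{Proof of Remark \ref{rk:size}.} Take $U_j=\{(1,2),(2,1)\}$ and $X=\emptyset$. Then $d=2t+2$, $L=O(t^2)$ and $K=2^t+2$. Perturb $Y$ and $Z$ slightly before applying Lemma \ref{lem:game}. They remain antichains, $Z$ still exceeds $Y$, and almost every perturbation satisfies Definition \ref{def:generic}.

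Suppose that the ratios change by factors of at most $1+\delta$. For each $\rho$ in the old MO-CR, there are $\rho'$ in the new one and $\rho''$ in the old one with $(1+\delta)\rho''\WPP\rho'\WPP\rho/(1+\delta)$. For small $\delta$, this forces $\rho''=\rho$, so distinct vectors $\rho$ give distinct vectors $\rho'$. Thus $K$ does not decrease. \qed

\subsection{Proof of Theorem \ref{th:hard}}

If a covering instance is covered, the game of Lemma \ref{lem:gadget} has $K\leq|X|+2$. An algorithm for the MO-CR therefore decides covering as follows. Run it for the time that its bound allows when $K=|X|+2$. If it does not halt, or outputs more than $|X|+2$ vectors, the instance is not covered. Otherwise, read $\EFF[X\cup U]$ from the output and test whether it is contained in $X$.

\medskip\noindent\textbf{Item 1.} Given an instance of $t$-OV with non-empty sets, take $h=2$, $e=2D$ and the antichains
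$$U_j=\{(\one+a,\ 2\cdot\one-a)\mid a\in V_j\}.$$
Let $X=\{x^1,\ldots,x^D\}$, where $x^c$ equals $1$ at position $D+c$ of every block and $2$ elsewhere. The vector of $U$ that encodes $(a^1,\ldots,a^t)$ is below $x^c$ exactly when $a^1_c=\cdots=a^t_c=1$. So the instance is covered if and only if there is no orthogonal tuple.

The game has $\tau\leq q=t$. For fixed $t$, it has $d=O(D)$ and $L=O(\nu D^2)$, while $|X|\leq D$ and $\log_2\nu\leq D$. The procedure above thus takes time $\nu^{t-\varepsilon}D^{O(1)}$.

\medskip\noindent\textbf{Item 2.} Given an instance of $2$-OV, regard $V_1$ and $V_2$ as disjoint sets of objects. Label $a\in V_1$ by $a$, and $a'\in V_2$ by $\one-a'$. Define $d=D+2$ linear orders on the objects. For $c\leq D$, order $c$ sorts them by the $c$th entry of the label, with $V_1$ first among equal entries. The last two orders both put $V_1$ before $V_2$, and they are opposite to each other within $V_1$ and within $V_2$.

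Map each object to the vector whose $c$th coordinate is the $r$th prime, where $r$ is its rank in order $c$. Let $Y$ and $Z$ be the images of $V_1$ and $V_2$. By the last two orders, they are antichains, and no vector of $Y$ dominates a vector of $Z$. The image of $a'$ dominates that of $a$ exactly when $\one-a'\WPP a$, that is, when $a\wedge a'=\zero$.

Apply Lemma \ref{lem:game}. With a sieve for the primes, the construction takes time $\nu D^{O(1)}$, and $L=O(\nu D)$. On each objective, distinct outcomes take distinct prime values. So $y_kz'_k=y'_kz_k$ forces $y=y'$ or $y=z$, and the game is generic.

If there is no orthogonal pair, then $\WST[\CE]=\CF=Y\cup Z$, so $\one\in R[\CE,\CF]$. For each $k$, the outcome that is smallest on objective $k$ forces $\rho_k\leq1$ for every guaranteed ratio $\rho$. Hence $\CR=\{\one\}$. If there is an orthogonal pair, some $y\in\CE$ is dominated. It is then above no vector of $\CF$, so $\one\notin R[\CE,\CF]$. Running the algorithm for the time allowed when $K=1$, and testing whether it returns $\{\one\}$, solves $2$-OV in time $\nu^{2-\varepsilon}D^{O(1)}$.

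\medskip\noindent\textbf{Item 3.} Take a CNF formula with $t$ variables and $D$ clauses. For each truth value of variable $j$, put in $V_j$ the indicator vector of the clauses that this value does not satisfy. An orthogonal tuple exists if and only if the formula is satisfiable. Here $\nu\leq2$, so the construction of Item 1 is polynomial in $t$ and $D$. An algorithm with time $(LK)^{O(1)}$ would then decide satisfiability in polynomial time.

\medskip\noindent\textbf{Item 4.} Take a graph on $\{1,\ldots,h\}$ and an integer $t\geq2$. Encode vertex $a$ by $(a,h+1-a)$, and let each $U_j$ be the antichain of all these codes. For all $i<j$ and all equal or non-adjacent vertices $a,a'$, put in $X$ the vector with the code of $a$ in block $i$, the code of $a'$ in block $j$, and $h$ elsewhere. A vector of $U$ is below it exactly when it selects $a$ in block $i$ and $a'$ in block $j$. So the instance is covered if and only if the graph has no clique of size $t$.

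The game has $d=2t+2$, and $L$, $|X|$ and $b$ are polynomial in $t$ and $h$. An algorithm with time $f(d)(LK)^{O(1)}$ would make Clique fixed-parameter tractable, and Clique is W[1]-complete \cite{downey}. \qed

\end{document}
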